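\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Fc{\mathcal{F}}
\def\Dc{\mathcal{D}}
\def\Nc{\mathcal{N}}
\def\Sc{\mathcal{S}}
\def\Zc{\mathcal{Z}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\gap}{gap}

\title{Robust control in a Brownian filtration with the density as state variable: structure of the penalty and of the worst-case model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
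\maketitle

\begin{abstract}
We study the minimization of $\E_Q[\xi]+\gamma(Q)$ over the models $Q\ll P$ of a Brownian filtration with finite horizon. The payoff $\xi$ is bounded. The penalty $\gamma$ takes values in $[0,\infty]$, is convex and lower semicontinuous, vanishes at $P$, and does not increase when the density process is stopped. It need not be time consistent or law invariant. We prove that Bellman's principle holds for all payoffs, with the density as the only controlled state variable, if and only if $\gamma$ is, up to localization, the expectation of a convex final penalty plus a running penalty. The latter is the integral, against a random clock, of a rate which is jointly convex in the density and its volatility. The localization cannot always be dropped. For every such penalty we characterize the worst-case models, when they exist, by a forward-backward system, without growth, smoothness or qualification conditions. Discounted $f$-divergences, consistent time penalties and their sums are particular cases.
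\end{abstract}

\noindent{\bf Key words:} robust stochastic control, model uncertainty, Bellman principle, time consistency, $f$-divergence, forward-backward stochastic differential equations.

\medskip
\noindent{\bf MSC Classification (2020):} 93E20, 60G44, 60H30, 91G70.

\section{Introduction}

An agent who distrusts a reference model $P$ may value a payoff by its smallest expectation over other models, each charged for its departure from $P$. Identify a model with its density process $Z$, and write $dZ=\zeta\,dW$ with $W$ a Brownian motion. The problem is
\begin{equation}\label{pb}
\text{minimize}\quad \Gamma^\xi(Z):=\E[\xi Z_T]+\gamma(Z),
\end{equation}
where $\xi$ is the total discounted utility and $\gamma$ is the penalty. Stochastic control methods apply to \eqref{pb} for some penalties only. We ask which ones.

\paragraph{Literature review.}
The entropic penalty of Hansen, Sargent and their coauthors \cite{HSTW} leads to a quadratic backward stochastic differential equation (BSDE); see Bordigoni, Matoussi and Schweizer \cite{BMS}. Faidi, Matoussi and Mnif \cite{FMM} treat two non-entropic classes. With the discount factor $S_t=\exp(-\int_0^t\delta_sds)$, these are the $f$-divergence penalty and the consistent time penalty
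\begin{equation}\label{two}
\gamma_f(Z)=\E\Big[S_Tf(Z_T)+\int_0^T\delta_sS_sf(Z_s)ds\Big],\qquad
\gamma_h(Z)=\E\Big[\int_0^TS_sZ_s\,h\Big(\frac{\zeta_s}{Z_s}\Big)ds\Big].
\end{equation}
They obtain an optimal model and a martingale optimality principle for each class, and a BSDE for the second class only.

Time consistent penalties are well understood. Delbaen, Peng and Rosazza Gianin \cite{DPR} proved that in a Brownian filtration those vanishing at $P$ have the form $\gamma_h$, with a random and time dependent $h$. See \cite{Del} for sets of priors and \cite{FLRZ} for a recent characterization by acceptance sets. Time consistency is restrictive, however: among law invariant penalties it essentially singles out the entropy \cite{KS}.

For several other penalties, dynamic programming is recovered by taking $Z$ as a state variable. This was done by Pflug and Pichler \cite{PP} for the average value at risk in discrete time, and by Backhoff-Veraguas, Reppen and Tangpi \cite{BT,BRT} for undiscounted $f$-divergences. Jacka, Armstrong and Berkaoui \cite{JAB} study a related stability property for coherent risk measures in discrete time. To our knowledge, the continuous time penalties for which this device works had not been determined.

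\paragraph{Main contributions.}
Throughout, payoffs are bounded, and $\gamma\ge0$ is convex, lower semicontinuous, null at $P$ and not increased by stopping the density. We prove two results.

Theorem \ref{main} states that Bellman's principle holds with $Z$ as state variable if and only if
\begin{equation}\label{introrep}
\gamma(Z)=\sup_\tau\E\Big[\phi_\tau(Z_\tau)+\int_0^\tau\ell(s,Z_s,\zeta_s)\,d\Lambda_s\Big],
\end{equation}
where, locally, the expectation on the right is the penalty of the model stopped at $\tau$. Here $\Lambda$ is an increasing process, $\phi$ is convex in $z$, and $\ell$ is jointly convex in $(z,\zeta)$. This extends the representation of \cite{DPR} beyond time consistency, to a class containing both penalties in \eqref{two}. One cannot always take $\tau=T$ (Section \ref{bubble}).

Theorem \ref{fb} characterizes the worst-case models of every such penalty by a forward-backward system. For $\gamma_h$ the backward equation is the BSDE of \cite{FMM}. For $\gamma_f$ and $\gamma_f+\gamma_h$ it is coupled with the forward equation for the density.

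The main difficulty in \eqref{introrep} is that convexity is assumed only for the functional $\gamma$ and does not pass to the cost accrued over a short time. For instance, for smooth $f$ and $\delta=0$, It\^o's formula gives the rate $\frac12f''(z)|\zeta|^2$, which is jointly convex only if $1/f''$ is concave. We construct $\phi_t$ as the least convex correction that makes all value functions at time $t$ convex, and we show that it restores convexity on every time interval. A simple coupling takes the place of growth conditions: a density can stay constant, at no cost, until another density reaches it, and then follow that one.

Section 2 contains the structure theorem. Section 3 contains the forward-backward description, a comparison with earlier results and an example. Three technical lemmas are proved in the Appendix.

\section{Class of Bellman penalties}

\subsection{The setting}

Let $(\Fc_t)_{0\le t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$, with $T<\infty$. We use the Doob--Meyer and section theorems \cite{DM} freely. Recall that in this filtration local martingales are continuous and optional processes are predictable.

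Let $\Sc$ be the set of stopping times with values in $[0,T]$, and $\E_\tau=\E[\,\cdot\,|\Fc_\tau]$. For $B\in\Fc_\tau$, the time $\tau_B$ equals $\tau$ on $B$ and $T$ elsewhere. The set of dyadic multiples of $T$ in $[0,T]$ is denoted by $\T$, and $\int_s^t$ means $\int_{(s,t]}$.

A \emph{model} is a nonnegative martingale $Z=1+\int\zeta\,dW$. The set $\Zc$ of models carries the distance $\E|Z_T-Y_T|$. Convergence in $\Zc$ implies that $\sup_t|Z^n_t-Z_t|$ and $\int_0^T|\zeta^n-\zeta|^2dt$ tend to $0$ in probability. The reference model is $\one$, and $Z^\tau$ is $Z$ stopped at $\tau$. The penalty $\gamma:\Zc\to[0,\infty]$ satisfies:
\begin{enumerate}
\item[\textbf{(H1)}] $\gamma$ is convex and lower semicontinuous, and $\gamma(\one)=0$.
\item[\textbf{(H2)}] $\gamma(Z^\tau)\le\gamma(Z)$ for all $Z\in\Zc$ and $\tau\in\Sc$.
\end{enumerate}
Assumption (H2) says that returning to the reference dynamics is a cheapest continuation. We put $\Dc=\{\gamma<\infty\}$. The Fenchel--Moreau theorem gives
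\begin{equation}\label{FM}
\gamma(Z)=\sup_{\xi\in L^\infty}\big\{\inf\Gamma^\xi-\E[\xi Z_T]\big\},\qquad Z\in\Zc.
\end{equation}

\begin{Definition}
The penalty obeys \emph{Bellman's principle} if for each $\xi\in L^\infty$ there is a predictable random field $V^\xi_t(z)$, with $V^\xi_T(z)=\xi z$, such that for all $Y\in\Dc$ and $\tau\in\Sc$ the variable $V^\xi_\tau(Y_\tau)$ is integrable and
\begin{equation}\label{bell}
\inf\{\Gamma^\xi(Z):Z^\tau=Y^\tau\}=\gamma(Y^\tau)+\E[V^\xi_\tau(Y_\tau)].
\end{equation}
\end{Definition}

The field may depend on $\omega$ in any adapted way. What is required is that past distortions act on it only through the current density.

\begin{Definition}
Two models $Y,Z$ \emph{meet at} $\tau\in\Sc$ if $Y_\tau=Z_\tau$ on $\{\tau<T\}$. Then $Y\oplus_\tau Z:=Y^\tau+Z-Z^\tau$ is a model. The penalty has the \emph{exchange property} if, whenever $Y$ and $Z$ meet at $\tau$,
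\begin{equation}\label{exch}
\gamma(Y\oplus_\tau Z)+\gamma(Z\oplus_\tau Y)=\gamma(Y)+\gamma(Z).
\end{equation}
\end{Definition}

A \emph{clock} is an adapted RCLL process $\Lambda$ such that $\Lambda_0=0$, $\Lambda_t-t$ is nondecreasing and $\E\Lambda_T<\infty$. We write $\kappa=dt/d\Lambda$, and ``$\Lambda$-a.e.'' refers to the measure $d\Lambda\,dP$. Volatilities are taken to be $0$ on $\{\kappa=0\}$, so that they are determined $\Lambda$-a.e.

\begin{Definition}
A \emph{convex triple} $(\phi,\ell,\Lambda)$ consists of a clock and two predictable random fields $\phi_t(z)$ and $\ell(t,z,\zeta)$ with values in $[0,\infty]$. They are convex and lower semicontinuous in $z\in\R$ and in $(z,\zeta)\in\R\times\R^d$ respectively, and $\phi_t(1)=\ell(t,1,0)=0$. Put
$$G^Z_t=\phi_t(Z_t)+\int_0^t\ell(s,Z_s,\zeta_s)\,d\Lambda_s .$$
The triple \emph{represents} $\gamma$ if
\begin{enumerate}
\item[\textbf{(R1)}] $\gamma(Z)=\sup_{\tau\in\Sc}\E G^Z_\tau$ for every $Z\in\Zc$;
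\item[\textbf{(R2)}] for $Z\in\Dc$, the process $G^Z$ is finite and continuous, and $\gamma(Z^\tau)=\E G^Z_\tau$ whenever $G^Z$ is bounded on $[0,\tau]$.
\end{enumerate}
\end{Definition}

For any convex triple, $Z\mapsto\E G^Z_\tau$ is convex and, by Fatou's lemma, lower semicontinuous.

\begin{Example}\label{ex}
Let $\delta\ge0$ be bounded and predictable. Let $f\ge0$ be convex and continuous on $[0,\infty)$ with $f(1)=0$, and let $h\ge0$ be convex and lower semicontinuous with $h(0)=0$. Take
$$\Lambda_t=t,\qquad\phi_t(z)=S_tf(z),\qquad\ell(t,z,\zeta)=S_t\big(\delta_tf(z)+zh(\zeta/z)\big),$$
extended by lower semicontinuity to $z=0$ and by $+\infty$ to $z<0$. For $\gamma=\gamma_f+\gamma_h$ we have $\E G^Z_\tau=\gamma(Z^\tau)$ for every $\tau$, because $S_T+\int_\tau^T\delta S\,ds=S_\tau$. Moreover $\E_\tau[S_TZ_T+\int_\tau^T\delta SZ\,ds]=S_\tau Z_\tau$, so (H2) follows from Jensen's inequality. Hence $\gamma$ satisfies (H1)--(H2) and the triple represents it. The last identity also shows that subtracting a supporting line at $1$ from $f$ leaves $\gamma_f$ unchanged, so $f\ge0$ is only a normalization.
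\end{Example}

\begin{Theorem}\label{main}
Under {\rm(H1)--(H2)}, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\gamma$ obeys Bellman's principle;
\item[(ii)] $\gamma$ has the exchange property;
\item[(iii)] $\gamma$ is represented by a convex triple.
\end{enumerate}
\end{Theorem}

We call such a $\gamma$ a \emph{Bellman penalty}. In Sections \ref{sbell}--\ref{srate} we assume (H1), (H2) and the exchange property.

\subsection{Bellman optimality principle}\label{sbell}

If $Y,Z\in\Dc$ meet at $\tau$, then \eqref{exch} applied to $Y^\tau$ and $Z$ gives
\begin{equation}\label{add}
\gamma(Y\oplus_\tau Z)=\gamma(Y^\tau)+\gamma(Z)-\gamma(Z^\tau).
\end{equation}
Arbitrary models can be joined by waiting. Set
$$Y\triangleright_\tau Z:=Y^\tau\oplus_\rho Z,\qquad\rho=\inf\{t\ge\tau:Z_t=Y_\tau\}\wedge T.$$
This model agrees with $Y$ up to $\tau$. Since the martingale $Z-Y_\tau$ keeps its sign on $[\tau,\rho]$,
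\begin{equation}\label{wait}
\E_\tau\big|(Y\triangleright_\tau Z)_T-Z_T\big|=\E_\tau|Y_\tau-Z_\rho|=|Y_\tau-Z_\tau|.
\end{equation}
The next lemma adapts the construction of a potential in \cite{DPR}. It is proved in the Appendix.

\begin{Lemma}\label{cost}
For $Z\in\Dc$ there is a unique continuous, adapted, nondecreasing process $A^Z$, null at $0$, such that $\E A^Z_\tau=\gamma(Z^\tau)$ for all $\tau\in\Sc$. We have $A^{Z^\tau}=(A^Z)^\tau$, and if $Y,Z\in\Dc$ meet at $\tau$, then
$$A^{Y\oplus_\tau Z}=(A^Y)^\tau+A^Z-(A^Z)^\tau.$$
\end{Lemma}

Let $R^Z_t=\E_t[A^Z_T-A^Z_t]$ be the remaining cost. For $Y,Z\in\Dc$ the lemma gives
\begin{equation}\label{free}
R^{Y\triangleright_\tau Z}_\tau\le R^Z_\tau .
\end{equation}

Put $\Dc^\circ=\{\one+\theta(Z-\one):Z\in\Dc,\ 0\le\theta<1\}$. This convex set is stable under stopping, $\oplus$ and $\triangleright$. By (H1), $\gamma(\one+\theta(Z-\one))\to\gamma(Z)$ as $\theta\uparrow1$. Since $\Zc$ is separable, we can fix a countable family $\Nc=\{N^i:i\ge0\}\subset\Dc^\circ$, with $N^0=\one$, such that
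\begin{itemize}
\item each $Z\in\Dc$ is the limit of a sequence in $\Nc$ along which $\gamma$ tends to $\gamma(Z)$;
\item $\Nc$ is stable under rational convex combinations and under stopping at the first visit to a rational level.
\end{itemize}
We say that $N\in\Nc$ \emph{rests at $q$ from time $t$} if it has been stopped in this way at the level $q$ by time $t$. Both $N$ and $A^N$ are then constant on $[t,T]$.

The \emph{reachable interval} $K_t$ is the closure of $\{N^i_s:i\ge0,\ s\le t\}$. Let $J_t$ be its interior, and let $\sigma_0=\inf\{t:K_t\ne\{1\}\}\wedge T$. We will use the following facts.
\begin{itemize}
\item $K_t$ increases with $t$, and $J_t=\bigcup_{s<t}J_s$. Each $Z\in\Dc$ satisfies $Z_t\in K_t$ for all $t$. In particular $K$ does not depend on the choice of $\Nc$.
\item $K_t=\{1\}$ for $t\le\sigma_0$, and $1\in J_t$ for $t>\sigma_0$. Indeed, a continuous martingale that is not constant on $[0,t]$ visits both sides of its starting point. Hence $Z_t\in J_t$ for $Z\in\Dc^\circ$ and $t>\sigma_0$.
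\item For each rational $q\in J_t$, some $N\in\Nc$ rests at $q$ from time $t$. Hence $\{N^i_t:i\ge0\}$ is dense in $K_t$.
\end{itemize}

For $\xi\in L^\infty$, with norm $\|\xi\|$, define
$$V^\xi_t(z)=\inf_{i}\Big\{\E_t[\xi N^i_T]+R^{N^i}_t+\|\xi\|\,|z-N^i_t|\Big\},\qquad z\ge0.$$
This field is $\|\xi\|$-Lipschitz in $z$, $|V^\xi_t(z)|\le\|\xi\|(2+z)$, and $V^0=0$. The resting models show that
\begin{equation}\label{rest}
V^\xi_\tau(z)\le z\,\E_\tau[\xi]\qquad\text{for }z\in K_\tau,
\end{equation}
and equality holds at time $T$.

\begin{Proposition}\label{value}
\begin{enumerate}
\item For $Y\in\Dc$ and $\tau\in\Sc$,
\begin{equation}\label{essinf}
V^\xi_\tau(Y_\tau)=\essinf\big\{\E_\tau[\xi Z_T]+R^Z_\tau:\ Z\in\Dc,\ Z^\tau=Y^\tau\big\},
\end{equation}
and this family is directed downwards.
\item Identity \eqref{bell} holds. The family $A^Y_\tau+V^\xi_\tau(Y_\tau)$, $\tau\in\Sc$, is a submartingale system, and a martingale system if $Y$ is optimal.
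\item There is a countable set $\Xi\subset L^\infty$, containing $0$, such that for $Z\in\Dc$ and $t\in[0,T]$,
\begin{equation}\label{conddual}
R^Z_t=\sup_{\xi\in\Xi}\big\{V^\xi_t(Z_t)-\E_t[\xi Z_T]\big\}.
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
1. The inequality $\ge$ follows from \eqref{wait} and \eqref{free}, by taking $Z=Y\triangleright_\tau N^i$. Conversely, let $Z\in\Dc$ and choose $N_n\in\Nc$ with $N_n\to Z$ and $\gamma(N_n)\to\gamma(Z)$. For $B\in\Fc_\tau$, lower semicontinuity gives
$$\limsup_n\E[1_BR^{N_n}_\tau]=\limsup_n\big(\gamma(N_n)-\gamma(N_n^{\tau_B})\big)\le\E[1_BR^Z_\tau].$$
Thus $\E[1_BV^\xi_\tau(Z_\tau)]\le\E[1_B(\xi Z_T+R^Z_\tau)]$, which proves \eqref{essinf}. If $Z,Z'$ agree up to $\tau$, then $1_{B^c}Z+1_BZ'=Z\oplus_{\tau_B}Z'$, so the family is directed by Lemma \ref{cost}.

2. Take expectations in \eqref{essinf} to get \eqref{bell}. The left side of \eqref{bell} is nondecreasing in $\tau\in\Sc$, and constant if $Y$ is optimal. These are the asserted properties.

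3. By Lindel\"of's theorem, a countable set $\Xi$ suffices in \eqref{FM}. By part 2, $\inf\Gamma^\xi\le\E[A^Z_t+V^\xi_t(Z_t)]$. So the right side of \eqref{conddual} has expectation at least $\gamma(Z)-\E A^Z_t=\E R^Z_t$. By part 1 it is at most $R^Z_t$.
\end{proof}

\subsection{Existence of a convex final penalty}

\begin{Proposition}\label{gauge}
There is a predictable field $\phi_t(z)\in[0,\infty]$, convex and lower semicontinuous in $z$, null at $1$, finite on $J_t$ and infinite outside $K_t$, with the following properties. For $Z\in\Dc^\circ$,
$$\Sigma^Z_t:=\phi_t(Z_t)-A^Z_t$$
is an RCLL supermartingale. For $Y,Z\in\Dc^\circ$ and rational $\theta\in(0,1)$, so is
$$(1-\theta)\Sigma^Y+\theta\Sigma^Z-\Sigma^{(1-\theta)Y+\theta Z}.$$
\end{Proposition}

\begin{proof}
For $t\in\T$, let $\mu_t$ be the smallest nonnegative Radon measure on $J_t$ such that $(V^\xi_t)''+\mu_t\ge0$, in the sense of distributions, for all $\xi\in\Xi$. Its existence is part of the first step. Let $\tilde\phi_t$ be the convex function on $J_t$ with
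$$\tilde\phi_t''=\mu_t,\qquad\tilde\phi_t(1)=\tilde\phi_t'(1+)=0.$$
If $J_t$ is empty, which is the case for $t=0$, we only set $\tilde\phi_t(1)=0$.

\smallskip
\noindent\underline{First step: convexity between two dates.}
Fix $Y,Z\in\Dc^\circ$ and a rational $\theta\in(0,1)$. Put $Z(x)=(1-x)Y+xZ$. For a function $v$ on $[0,1]$, write
$$\gap v=(1-\theta)v(0)+\theta v(1)-v(\theta),\qquad
\Delta_{n,k}v=v\big(\tfrac{k-1}n\big)-2v\big(\tfrac kn\big)+v\big(\tfrac{k+1}n\big).$$
Let $g(x)=\min\{(1-\theta)x,\theta(1-x)\}$, and consider only those $n$ for which $n\theta$ is an integer. Then
\begin{equation}\label{green}
\gap v=\sum_{k=1}^{n-1}n\,g(k/n)\,\Delta_{n,k}v,
\end{equation}
and $\gap v=\int g\,dv''$ if $v$ is convex and continuous.

Let $s<t$ be in $\T$, and suppose that $\tilde\phi_s$ exists. By \eqref{conddual}, $\tilde\phi_s(Z'_s)+R^{Z'}_s$ is a supremum of convex functions of $Z'$ on $\{Z'\in\Dc:(Z')^s\in\Dc^\circ\}$, so it is convex there. Add $\E_s[\xi Z'_T]$, for any $\xi\in L^\infty$, and minimize over the continuations $Z'$ of $Z(x)$ after $t$. An average of continuations is a continuation of the average. Hence, by Proposition \ref{value}, the function $u+\E_sv_\xi$ has nonnegative second differences $\Delta_{n,k}$, where
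$$u(x)=\tilde\phi_s(Z_s(x))+\E_s\big[A^{Z(x)}_t-A^{Z(x)}_s\big],\qquad v_\xi(x)=V^\xi_t(Z_t(x)).$$

Now let the payoff depend on the information at time $t$. If $\xi=\sum_j1_{B_j}\xi_j$ for a finite $\Fc_t$-measurable partition $(B_j)$, then $v_\xi=\sum_j1_{B_j}v_{\xi_j}$ by \eqref{essinf}. For fixed $n,k$, choose the partition that maximizes $-\Delta_{n,k}v_{\xi_j}$ among finitely many $\xi_j\in\Xi$, including $0$. Monotone convergence yields
$$\E_s\Big[\sup_{\xi\in\Xi}(-\Delta_{n,k}v_\xi)\Big]\le\Delta_{n,k}u .$$
By \eqref{green} and Fatou's lemma,
\begin{equation}\label{key}
\E_s[I]\le\gap u,\qquad\text{where}\quad I=\liminf_n\sum_kn\,g(k/n)\sup_{\xi\in\Xi}(-\Delta_{n,k}v_\xi).
\end{equation}

Take $s=0$. Then $I<\infty$ a.s. By Lemma \ref{measure}, the distributions $-(V^\xi_t)''$, $\xi\in\Xi$, are dominated by one Radon measure on the open interval between $Y_t$ and $Z_t$. As $Y,Z$ range over $\Nc$, these intervals cover $J_t$. So $\mu_t$ exists for every $t\in\T$. It is $\Fc_t$-measurable, being the supremum of countably many random measures.

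The construction of the smallest dominating measure commutes with affine changes of variable. Lemma \ref{measure} therefore gives $\gap\tilde\phi_t(Z_t(\cdot))\le I$, and \eqref{key} becomes
\begin{equation}\label{G1}
\E_s\big[\gap\tilde\phi_t(Z_t(\cdot))\big]\le\gap\tilde\phi_s(Z_s(\cdot))+\E_s\big[\gap\big(A^{Z(\cdot)}_t-A^{Z(\cdot)}_s\big)\big].
\end{equation}

\noindent\underline{Second step: the supermartingale inequality.}
We show that for $Z\in\Dc^\circ$,
\begin{equation}\label{G2}
\E_s[\tilde\phi_t(Z_t)]\le\tilde\phi_s(Z_s)+\E_s[A^Z_t-A^Z_s].
\end{equation}
Use \eqref{G1} on the event where $Y\in\Nc$ rests at $q$ from time $s$. There, the last term is at most $\theta\,\E_s[A^Z_t-A^Z_s]$. Divide by $\theta$ and let $\theta\downarrow0$. On $\{q\in J_s\}$ we obtain \eqref{G2} with each $\tilde\phi(z)$ replaced by
$$\tilde\phi(z)-\tilde\phi(q)-\tilde\phi'(q;z-q)\ge0,$$
where $\tilde\phi'(q;\cdot)$ is the directional derivative. This expression tends to $\tilde\phi(z)$ as $q\downarrow1$. Fatou's lemma proves \eqref{G2} on $\{s>\sigma_0\}$.

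On $\{s\le\sigma_0\}$ we have $Z_s=1$ and $A^Z_s=0$. Let $s_n$ be the first point of the $n$-th dyadic grid strictly after $\sigma_0$, with $s_n=T$ if $\sigma_0=T$. Put $Y^n=\one\triangleright_{s_n}Z$. Then $A^{Y^n}\le A^Z$, and $Y^n\to Z$ by \eqref{wait}. The case already proved, applied at the values of $s_n$, gives $\E_{s_n}[\tilde\phi_t(Y^n_t)]\le\E_{s_n}[A^Z_t]$; the left side vanishes on $\{s_n\ge t\}$. Since $s\le s_n$ on $\{s\le\sigma_0\}$, conditioning on $\Fc_s$ and using Fatou's lemma completes the proof of \eqref{G2}.

\smallskip
\noindent\underline{Third step: regularization in time.}
By \eqref{G2}, $\tilde\Sigma^Z=\tilde\phi(Z)-A^Z$ is a supermartingale on $\T$. Its right limits form an RCLL supermartingale $\tilde\Sigma^Z_+$, the value at $T$ being unchanged. Applying this to the resting models, we see that a.s., for every $t<T$ and rational $q\in J_t$, the limit of $\tilde\phi_r(q)$ as $r\downarrow t$ in $\T$ exists and is finite. By convexity, $\tilde\phi_r$ converges locally uniformly on $J_t$ to a convex function $\phi_t$.

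Put $\phi_T=\tilde\phi_T$ and $\phi_t(1)=0$. Extend $\phi_t$ to $K_t$ by its limits at the endpoints, and by $+\infty$ outside $K_t$. Then $\phi_t(Z_t)-A^Z_t=\tilde\Sigma^Z_{t+}$ for $t\ne\sigma_0$. At $\sigma_0$ the left side is $0$. The right side is nonnegative and, by optional sampling, has nonpositive mean, so it is $0$ too.

The field $\phi$ is determined by $K$ and the RCLL processes $\phi(N^i)$, so it is predictable. Finally, the supermartingale property \eqref{G1} passes to right limits.
\end{proof}

\subsection{Existence of a convex penalty rate}\label{srate}

For $Z\in\Dc^\circ$, let $C^Z$ be the nondecreasing process in the Doob--Meyer decomposition of $\Sigma^Z$. Then $\phi(Z)+C^Z-A^Z$ is a continuous local martingale bounded below by $-A^Z_T$. Therefore
\begin{equation}\label{upper}
\E[\phi_\tau(Z_\tau)+C^Z_\tau]\le\gamma(Z),\qquad\tau\in\Sc.
\end{equation}
By Proposition \ref{gauge} and uniqueness of the decomposition, for rational $\theta$,
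\begin{equation}\label{Cconv}
(1-\theta)C^Y+\theta C^Z-C^{(1-\theta)Y+\theta Z}\quad\text{is nondecreasing.}
\end{equation}
Write $C^i=C^{N^i}$ and $dN^i=\nu^i\,dW$, and define
$$\Lambda_t=t+\sum_i\frac{2^{-i}C^i_t}{1+\gamma(N^i)},\qquad c^i=\frac{dC^i}{d\Lambda},$$
$$\ell(t,z,\zeta)=\sup_{m\ge1}\ \inf_i\big\{c^i_t+m|z-N^i_t|+m|\zeta-\nu^i_t|\big\}.$$
The epigraph of $\ell(t,\cdot)$ is the closure of $\bigcup_i\{(N^i_t,\nu^i_t)\}\times[c^i_t,\infty)$. By \eqref{Cconv} it is convex $\Lambda$-a.e.; we set $\ell=0$ on the exceptional set. Since $c^0=0$, $(\phi,\ell,\Lambda)$ is a convex triple.

We have $\ell(\cdot,N^i,\nu^i)\le c^i$, so \eqref{upper} gives $\E G^Z_\tau\le\gamma(Z)$ for $Z\in\Nc$. This extends to all $Z$ by the density of $\Nc$ and Fatou's lemma. Applied to $Z^\tau$, it reads
\begin{equation}\label{easy}
\E G^Z_\tau\le\gamma(Z^\tau),\qquad Z\in\Zc,\ \tau\in\Sc.
\end{equation}
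For the reverse inequality we approximate a model by switching between the $N^i$. The next lemma is proved in the Appendix.

\begin{Lemma}\label{switch}
Let $Z\in\Zc$ satisfy $Z_t\in K_t$ for all $t$ and $\E\int_0^T\ell(t,Z_t,\zeta_t)d\Lambda_t<\infty$. Suppose that $Z=1$ on $[0,\rho]$, where $\rho\in\Sc$ takes finitely many values, all in $\T$. Let $\varepsilon>0$. There are a dyadic partition $(t_l)$ of $[0,T]$ containing the values of $\rho$, and bounded $\Fc_{t_l}$-measurable indices $i_l$, null on $\{t_l<\rho\}$, such that $\iota=\sum_li_l1_{(t_l,t_{l+1}]}$ and $M=1+\int\nu^\iota dW$ satisfy
$$P\Big(\sup_t|M_t-Z_t|\ge\varepsilon\ \text{ or }\ \max_l|N^{i_l}_{t_l}-Z_{t_l}|\ge\varepsilon\Big)\le\varepsilon,\qquad
\E\int_0^T\big(c^\iota-\ell(\cdot,Z,\zeta)\big)^+d\Lambda\le\varepsilon.$$
\end{Lemma}

\begin{Proposition}\label{lower}
Let $Z\in\Zc$ satisfy $\sup_{\sigma\in\Sc}\E G^Z_\sigma<\infty$. If $G^Z$ is bounded on $[0,\tau]$, then $\gamma(Z^\tau)\le\E G^Z_\tau$.
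\end{Proposition}

\begin{proof}
We have $Z_t\in K_t$ for $t\in\T$, hence for all $t$, because $K_t$ is closed and increases with $t$. Fix $\xi\in L^\infty$, and put $V=V^\xi$ and $U=V+\phi$.

\smallskip
\noindent\underline{First step: random mixtures.}
Suppose that the continuous processes $\phi(N^i)+C^i$, $i\le m$, are bounded on $[0,\sigma]$. For a probability vector $\lambda=(\lambda_i)_{i\le m}$, put $N(\lambda)=\sum\lambda_iN^i$.

If $\lambda$ is rational, then $\phi(N(\lambda))+C^{N(\lambda)}$ is bounded on $[0,\sigma]$ by convexity, so it differs from $A^{N(\lambda)}$ by a true martingale there. By Proposition \ref{value} and \eqref{Cconv}, $U(N(\lambda))+\sum\lambda_iC^i$ is a submartingale system on $[0,\sigma]$. Consequently, for stopping times $\sigma_1\le\sigma_2\le\sigma$,
\begin{equation}\label{mix}
\E\big[U_{\sigma_1}(N_{\sigma_1}(\lambda))\big]\le\E\Big[U_{\sigma_2}(N_{\sigma_2}(\lambda))+\sum_i\lambda_i(C^i_{\sigma_2}-C^i_{\sigma_1})\Big]
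\end{equation}
for every $\Fc_{\sigma_1}$-measurable $\lambda$ with finitely many rational values. By continuity in $\lambda$ and dominated convergence, \eqref{mix} holds for every $\Fc_{\sigma_1}$-measurable $\lambda$.

\smallskip
\noindent\underline{Second step: a delayed start.}
Let $s_n\downarrow\sigma_0$ be the dyadic stopping times used above. Given a rational $r>0$ and an integer $m_0$, put $\rho=s_n$ if two of the models $N^i$, $i\le m_0$, rest at $1-r$ and $1+r$ from time $s_n$. Put $\rho=T$ otherwise.

Taking $n$ large, then $r$ small, then $m_0$ large, we make $\rho$ as close to $\sigma_0$ in probability as we wish. The model $\one\triangleright_\rho Z$ then tends to $Z$ by \eqref{wait}, and its process $G$ is at most $G^Z$. By lower semicontinuity of $\gamma$, we may therefore assume that $Z=1$ on $[0,\rho]$, with $\rho,r,m_0$ fixed.

\smallskip
\noindent\underline{Third step: switching.}
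Let $0<\theta<1$ and $0<\varepsilon\le\theta r/2$. Apply Lemma \ref{switch}, and let $m\ge m_0$ bound the indices $i_l$. Let $\sigma$ be the minimum of the following times:
\begin{itemize}
\item $\tau$;
\item the first time at which $|M-Z|\ge\varepsilon$;
\item the first $t_l$ with $|N^{i_l}_{t_l}-Z_{t_l}|\ge\varepsilon$;
\item a stopping time up to which the $\phi(N^i)+C^i$, $i\le m$, are bounded, and which is less than $T$ with probability at most $\varepsilon$.
\end{itemize}
Then $P(\sigma\ne\tau)\le2\varepsilon$. Put $Y=\theta+(1-\theta)M$, which equals $N^0$ up to $\rho$. On $\{\rho\le t_l<\sigma\}$ and for $t\in[t_l,t_{l+1}]$,
$$Y_t=(1-\theta)N^{i_l}_t+\theta k_l,\qquad k_l=1+\frac{1-\theta}\theta\big(M_{t_l}-N^{i_l}_{t_l}\big)\in[1-r,1+r].$$
The constant $k_l$ is a mixture of the two resting models. So on this interval $Y=N(\lambda)$ with an $\Fc_{t_l}$-measurable $\lambda$. Summing \eqref{mix} over the intervals $[t_l\wedge\sigma,t_{l+1}\wedge\sigma]$ gives
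$$\inf\Gamma^\xi=V_0(1)\le\E\Big[U_\sigma(Y_\sigma)+\int_0^\sigma c^\iota d\Lambda+\theta\sum_{i\le m_0}C^i_\sigma\Big].$$

Similarly, $Y_\sigma=(1-\theta)Z_\sigma+\theta k$ with $|k-1|\le r$, and $k=1$ on $\{\sigma\le\rho\}$. Hence
$$\phi_\sigma(Y_\sigma)\le\phi_\sigma(Z_\sigma)+\theta\sum_{i\le m_0}\phi_\sigma(N^i_\sigma).$$
Also $\E|Y_\sigma-Z_\sigma|\le\varepsilon+2\theta$. Using \eqref{rest} and \eqref{upper}, we arrive at
$$\inf\Gamma^\xi\le\E[\xi Z_\sigma+G^Z_\sigma]+\|\xi\|(\varepsilon+2\theta)+\varepsilon+\theta\sum_{i\le m_0}\gamma(N^i).$$
Let $\varepsilon\to0$ and then $\theta\to0$. This gives $\inf\Gamma^\xi-\E[\xi Z_\tau]\le\E G^Z_\tau$, and \eqref{FM} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(i)$\Rightarrow$(ii). If $Y^\tau\in\Dc$, the left side of \eqref{bell} lies between $\inf\Gamma^\xi$ and $\Gamma^\xi(Y)$. So \eqref{FM} gives
$$\gamma(Y)-\gamma(Y^\tau)=\sup_{\xi\in L^\infty}\E\big[1_{\{\tau<T\}}\big(V^\xi_\tau(Y_\tau)-\xi Y_T\big)\big].$$
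The right side depends only on the restriction of $(Y_\tau,Y_T)$ to $\{\tau<T\}$. If $Y,Z$ meet at $\tau$ and $Y^\tau,Z^\tau\in\Dc$, this gives \eqref{add}, and adding the symmetric identity gives \eqref{exch}. If $Y^\tau$ or $Z^\tau$ is not in $\Dc$, both sides of \eqref{exch} are infinite by (H2).

\smallskip
(ii)$\Rightarrow$(i). This is Proposition \ref{value}, after resetting $V^\xi_T(z)=\xi z$ for $z\notin K_T$.

\smallskip
(ii)$\Rightarrow$(iii). Take the triple of Section \ref{srate}, and let $a=\sup_\tau\E G^Z_\tau$. By \eqref{easy}, $a\le\gamma(Z)$. Suppose that $a<\infty$.

By the section theorem, the debut of $\{G^Z>n\}$ is finite with probability at most $a/n$. For $n>a$ it is a.s.\ positive, since $\Fc_0$ is trivial. It is predictable, so it can be announced. We thus find $\tau_n\in\Sc$ such that $G^Z\le n$ on $[0,\tau_n]$ and $P(\tau_n<T)\to0$. Proposition \ref{lower} gives $\gamma(Z)\le\liminf\gamma(Z^{\tau_n})\le a$, which proves (R1).

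The equality in (R2) follows from \eqref{easy} and Proposition \ref{lower}. It shows that $\E[G^Z_\sigma-A^Z_\sigma]=0$ for all $\sigma\le\tau_n$. By the section theorem, $G^Z-A^Z$ is indistinguishable from a martingale on $[0,\tau_n]$. Hence $G^Z$ is continuous.

\smallskip
(iii)$\Rightarrow$(ii). For $Z\in\Dc$, (R2) and (H2) show that $G^Z$ is a nonnegative continuous local submartingale, null at $0$. For any such process, the supremum of its expectations at stopping times is the expected terminal value of its compensator. If $Y,Z\in\Dc$ meet at $\tau$, then
$$G^{Y\oplus_\tau Z}=(G^Y)^\tau+G^Z-(G^Z)^\tau.$$
This is a process of the same kind, and its compensator is given by the same formula. By (R1), \eqref{exch} holds whenever its right side is finite. Exchanging twice returns $Y$ and $Z$, so it also holds whenever its left side is finite. \qed

\section{Forward-backward description of the worst-case model}

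\subsection{The Hamiltonian system}

Let $\gamma$ be a Bellman penalty and let $(\phi,\ell,\Lambda)$ be \emph{any} triple representing it. We reset $\phi=\ell=+\infty$ for $z\notin K_t$, and $\ell=+\infty$ when $\kappa_t=0$ and $\zeta\ne0$. This preserves (R1) and (R2).

Up to $\sigma_0$, all models in $\Dc$ equal $1$ and there is nothing to describe. We put $\rho_k=(\sigma_0+1/k)\wedge T$. The following theorem is a characterization and does not assert that a minimizer exists. One exists, by weak compactness, when the sublevel sets of $\gamma$ are uniformly integrable.

\begin{Theorem}\label{fb}
Let $\xi\in L^\infty$ and $Z^*=1+\int\zeta^*dW\in\Dc$. Then $Z^*$ minimizes $\Gamma^\xi$ if and only if there are an adapted RCLL process $X$ and predictable processes $b,\pi$ on $(\sigma_0,T]$ such that:
\begin{enumerate}
\item[(a)] On each interval $[\rho_k,T]$,
$$dX_t=-b_t\,d\Lambda_t-dL_t+\pi_t\,dW_t .$$
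Here $L$ is adapted and of finite variation. It increases only when $Z^*_t=\sup K_t$ and decreases only when $Z^*_t=\inf K_t$.
\item[(b)] $\Lambda$-a.e.\ on $(\sigma_0,T]$, the pair $(Z^*_t,\zeta^*_t)$ minimizes
$$(z,\zeta)\longmapsto\ell(t,z,\zeta)+\kappa_t\,\pi_t\cdot\zeta-b_tz .$$
\item[(c)] $X_T-\xi\in\partial\phi_T(Z^*_T)$ on $\{\sigma_0<T\}$, and the distance from $X_t$ to $\partial\phi_t(Z^*_t)$ is bounded on $(\sigma_0,T]$ by a constant $c$.
\end{enumerate}
If $Z^*$ is optimal, one can take $c=\|\xi\|$.
\end{Theorem}

\begin{proof}
For $Z\in\Dc$, put $v^Z=Z-Z^*$ and $\Sigma^Z=\phi(Z)-A^Z$, and write $\Sigma^*=\Sigma^{Z^*}$. By (R2),
\begin{equation}\label{locmart}
\Sigma^Z+\int\ell(\cdot,Z,\zeta)\,d\Lambda\quad\text{is a local martingale.}
\end{equation}
The function $\phi_t$ is finite on $J_t$, and continuous from $K_t$ into $[0,\infty]$. The bound in (c) is equivalent to
\begin{equation}\label{trans}
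X_t(z-Z^*_t)\le\phi_t(z)-\phi_t(Z^*_t)+c|z-Z^*_t|,\qquad z\in K_t .
\end{equation}
Both directions rest on the processes
$$M^Z=Xv^Z+\Sigma^*-\Sigma^Z .$$
In the first four steps, $Z^*$ is optimal.

\smallskip
\noindent\underline{First step: directional derivatives.}
Let $Z=\sum w_jZ^j$ be a finite convex combination of elements of $\Dc$. By \eqref{locmart} and convexity, $\sum w_j\Sigma^{Z^j}-\Sigma^Z$ is a local supermartingale bounded below by $-\sum w_jA^{Z^j}_T$. So it is a supermartingale.

Comparing the dates $t$ and $T$, we see that $\phi_t(Z_t)+R^Z_t=\Sigma^Z_t+\E_tA^Z_T$ is convex in $Z$. By \eqref{essinf} and the density of $\{N^i_t\}$, the function $U_t=V^\xi_t+\phi_t$ is convex on $K_t$ for every $t\in\T$.

Put $v=\sum w_jv^{Z^j}$ and $Y=Z^*+\theta v$, with $0<\theta\le1$. Then
\begin{align*}
U(Y)-U(Z^*)+\theta\sum_jw_j(\Sigma^*-\Sigma^{Z^j})
={}&\big[V^\xi(Y)+A^Y\big]-\big[V^\xi(Z^*)+A^{Z^*}\big]\\
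&-\Big[(1-\theta)\Sigma^*+\theta\sum_jw_j\Sigma^{Z^j}-\Sigma^Y\Big].
\end{align*}
By Proposition \ref{value} and the above, this is a submartingale null at $0$. Divide by $\theta$ and let $\theta\downarrow0$. Writing $D_t(\cdot)=U_t'(Z^*_t;\cdot)$, monotone convergence shows that
\begin{equation}\label{dir}
D_t(v_t)+\sum_jw_j(\Sigma^*_t-\Sigma^{Z^j}_t),\quad t\in\T,\qquad\text{is an integrable submartingale.}
\end{equation}

Let $X^-_t\le X^+_t$ be the left and right derivatives of $U_t$ at $Z^*_t$. If $Z^*_t$ is an endpoint of $K_t$, let both denote the derivative from inside. On $\{t\le\sigma_0\}$, put $X^\pm_t=0$. These variables are finite. At an endpoint this follows from \eqref{dir} with $v=\one-Z^*$, since $1\in J_t$. In all the directions that occur, $D_t(v)=\max(X^-_tv,X^+_tv)$.

\smallskip
\noindent\underline{Second step: selection of a subgradient.}
We look for
$$X_t=X^-_t+\lambda_t(X^+_t-X^-_t),\qquad t\in\T,$$
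such that every $M^Z$, $Z\in\Dc$, is a submartingale on $\T$. Here $\lambda_t$ ranges over the $[0,1]$-valued $\Fc_t$-measurable variables, a weakly compact subset of $L^2$.

Fix $s<t$ and a choice of $X_s$. Let $B_m=\{|X^-_t|+|X^+_t|\le m\}$. For $Z\in\Dc$, $m\ge1$ and an event $B\in\Fc_s$ on which $X_s$ is bounded, consider the constraint
$$\E\Big[1_B\Big(1_{B_m}X_tv^Z_t+1_{B_m^c}D_t(v^Z_t)+\Sigma^*_t-\Sigma^Z_t-M^Z_s\Big)\Big]\ge0 .$$
The left side is affine and weakly continuous in $\lambda_t$, and nonincreasing in $m$.

Take finitely many constraints $(Z^j,B^j)$ with a common $m$, and weights $w_j\ge0$. Put $v=\sum w_j1_{B^j}v^{Z^j}$, and choose $X_t$ so that $X_tv_t=D_t(v_t)$. Since $D_t$ is sublinear and $X_sv_s\le D_s(v_s)$, the weighted sum of the left sides is at least
$$\E\Big[D_t(v_t)-D_s(v_s)+\sum_jw_j1_{B^j}\big(\Sigma^*_t-\Sigma^{Z^j}_t-\Sigma^*_s+\Sigma^{Z^j}_s\big)\Big].$$
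This is nonnegative by \eqref{dir}, applied on each atom generated by the $B^j$. By finite dimensional separation, these constraints have a common solution. By compactness, all the constraints have one. Letting $m\to\infty$, we get $\E_sM^Z_t\ge M^Z_s$ for all $Z\in\Dc$.

By induction, for each $n$ there is a choice of $(\lambda_t)$ making all $M^Z$ submartingales along the $n$-th dyadic grid. These choices form a convex set. It is closed under a.s.\ convergence by the conditional Fatou lemma, because $X_tv^Z_t\le D_t(v^Z_t)\in L^1$. So it is compact for the product of the weak topologies. The sets decrease with $n$, and we take a point of their intersection.

\smallskip
\noindent\underline{Third step: the backward equation.}
The right limits of $M^Z$ form an RCLL submartingale. For each $t>\sigma_0$, some $N^i_t$ differs from $Z^*_t$. Hence $X$ has finite right limits on $(\sigma_0,T)$. We replace $X$ by these limits, keeping $X_T$.

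On $\T$, the original $X_t$ was a subgradient of $U_t$, so it satisfied \eqref{trans} with $c=\|\xi\|$. Taking right limits along $z=N^i_t$ gives \eqref{trans} for all $t>\sigma_0$. The terminal condition follows from $V^\xi_T(z)=\xi z$. This proves (c).

If $N$ rests at $q\ne1$ from time $\rho_k$, then $(q-1)X=M^N-M^{\one}+\Sigma^N$ on $[\rho_k,T]$. Countably many such $\Fc_{\rho_k}$-measurable events cover $\{\rho_k<T\}$. So $X$ is an RCLL semimartingale on $[\rho_k,T]$. Decompose it as in (a), with $dL$ singular with respect to $d\Lambda$.

Let $\psi(t,z,\zeta)$ be the function in (b) minus its value at $(Z^*_t,\zeta^*_t)$. By It\^o's formula and \eqref{locmart}, the finite variation part of $M^Z$ is
\begin{equation}\label{drift}
\psi(t,Z_t,\zeta_t)\,d\Lambda_t-v^Z_t\,dL_t .
\end{equation}
It is nonnegative, so each of its two mutually singular terms is nonnegative. The second term, for $Z=N^i$, gives the conditions on $L$. The first gives
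\begin{equation}\label{psi}
\psi(\cdot,Z,\zeta)\ge0\quad\Lambda\text{-a.e.\ on }(\sigma_0,T],\qquad\text{for each }Z\in\Dc.
\end{equation}

\noindent\underline{Fourth step: the pointwise minimum.}
Suppose that $\inf\psi(t,\cdot)<0$ on a set which is not $\Lambda$-null. The resting models show that $\ell(t,\cdot,0)$ is finite on $J_t$, $\Lambda$-a.e. Take a point where $\psi<0$, and mix it, with a small weight, with the points $(k,0)$ for $k$ near $1$. We obtain a vector $u$ and rationals $q_1<q_2$ in $J_t$ with $\psi(t,q_1,u)<0$ and $\psi(t,q_2,u)<0$.

By countable additivity and measurable selection, we can fix $q_1,q_2$, a date $s\in\T$, models $N',N''\in\Nc$, a constant $m$, a bounded predictable process $u$ and a non-null predictable set $O\subset(s,T]\times\Omega$ with the following properties. On $O$, the models $N',N''$ rest at $q_1,q_2$ from time $s$, and
$$\psi(t,z,u_t)<0,\qquad\ell(t,z,u_t)\le m\qquad\text{for all }z\in[q_1,q_2].$$
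Let $Z=\frac12(N'+N'')+\int1_Ou\,dW$, where the integral is stopped on reaching $\pm(q_2-q_1)/2$. By convexity, $G^Z\le G^{N'}+G^{N''}+m\Lambda_T$. So $Z\in\Dc$ by (R1). The part of $O$ up to the stopping time is non-null, since the integral moves only on $O$. On this part $\psi(\cdot,Z,\zeta)<0$, which contradicts \eqref{psi}. This proves (b).

\smallskip
\noindent\underline{Fifth step: sufficiency.}
Assume (a)--(c). First let $Z\in\Dc$ agree with $Z^*$ up to $\rho_k$, and put $M^Z=0$ on $[0,\rho_k]$. By \eqref{drift}, $M^Z$ dominates a local martingale null at $0$. By \eqref{trans}, $M^Z\le c|v^Z|+A^Z$, which is of class (D). So the local martingale is a submartingale. Using the terminal condition,
$$0\le\E M^Z_T\le\E\big[\xi v^Z_T+A^Z_T-A^{Z^*}_T\big]=\Gamma^\xi(Z)-\Gamma^\xi(Z^*).$$
For a general $Z\in\Dc$, apply this to $Z^*\triangleright_{\rho_k}Z$. This model tends to $Z$ by \eqref{wait}. By \eqref{free}, its penalty is at most $\E A^{Z^*}_{\rho_k}+\gamma(Z)$, which tends to $\gamma(Z)$.
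\end{proof}

\subsection{A comparison with related results}

For the penalties of \cite{FMM} and their sums, the system is explicit.

\begin{Corollary}\label{cor}
In Example \ref{ex}, assume that $f$ is differentiable on $(0,\infty)$ and that $h$ is finite. Let $\xi\in L^\infty$. A strictly positive $Z\in\Dc$ is optimal for $\gamma_f+\gamma_h$ if and only if there is a pair $(X,q)$ such that $X-Sf'(Z)$ is bounded and, on $(0,T]$,
\begin{equation}\label{system}
\left\{\begin{aligned}
dZ_t&=Z_t\,\eta_t\,dW_t,\qquad\eta_t\in\partial h^*(q_t),\\
dX_t&=S_t\big(h^*(q_t)-\delta_tf'(Z_t)\big)dt-S_tq_t\,dW_t,\\
X_T&=\xi+S_Tf'(Z_T).
\end{aligned}\right.
\end{equation}
\end{Corollary}

\begin{proof}
Fix $t>0$ and a level $a>0$. Cut $[0,t]$ into $n^2$ equal intervals. To each one attach the model that follows $dZ=nZ\,dW^1$ there, is constant elsewhere, and is stopped at $a+1$. These models belong to $\Dc$. They reach $a$ independently, with a positive probability that does not depend on $n$. Hence $K_t=[0,\infty)$ for $t>0$, $\sigma_0=0$, and $L=0$ in Theorem \ref{fb}.

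Put $\pi=-Sq$ and $\zeta=z\eta$. The function in (b) becomes
$$S_tz\big(h(\eta)-q_t\cdot\eta\big)+\delta_tS_tf(z)-b_tz.$$
It is minimal at $(Z_t,\eta_t)$ exactly when $\eta_t\in\partial h^*(q_t)$ and $b_t=S_t(\delta_tf'(Z_t)-h^*(q_t))$.
\end{proof}

For $f=0$, the equation for $X$ does not involve $Z$. It is the BSDE of \cite{FMM}, written for the discounted value plus the utility already accrued. For $h=0$ we must have $q=0$, and \eqref{system} says that
$$\xi+\int_0^T\delta_tS_tf'(Z_t)\,dt+S_Tf'(Z_T)\quad\text{is deterministic.}$$
Unlike \cite{FMM}, we treat bounded payoffs only.

\begin{Remark}
Let $\gamma$ be the convex indicator function of a nonempty closed convex set $\Dc$ of models, stable under stopping and under pasting at meeting times. Then (R1) shows that
$$\Dc=\big\{Z:\ \phi_t(Z_t)=0\text{ for all }t,\quad\ell(\cdot,Z,\zeta)=0\ \ \Lambda\text{-a.e.}\big\}.$$
So $\Dc$ is described by pointwise convex constraints on $(Z,\zeta)$. Delbaen \cite{Del} assumes stability under pasting at all stopping times, after rescaling, and obtains constraints on $\zeta/Z$ alone.
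\end{Remark}

\begin{Remark}
Hamiltonian systems for convex stochastic control problems go back to Bismut \cite{Bis}; see \cite{PePe} for a general duality theory of convex integral functionals. The point of Theorem \ref{fb} is that the adjoint process exists without a qualification condition. Its finiteness comes from mixing with $P$, as in Frittelli's argument \cite{Fri}, which is also used in \cite{FMM}. Its selection between $X^-$ and $X^+$ resembles the construction of a price inside a bid-ask spread \cite{JK}. Theorem \ref{main} is in the spirit of the representation theorems for local functionals in the calculus of variations \cite{BD}, where growth conditions are assumed.
\end{Remark}

\subsection{Example: a penalty that requires localization}\label{bubble}

If $G^Z$ is of class (D), then (R2) gives $\gamma(Z)=\E G^Z_T$. We show that it is not always possible to choose a triple for which this simpler formula holds.

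Let $d\ge2$. Let $\tilde S$ be a nonnegative local martingale driven by $W^1$, with $\tilde S=1$ on $[0,T/2]$ and $\tilde S_T=0$. Define
$$\gamma(Z)=\sup_{\tau\in\Sc}\E\big[\tilde S_\tau|Z_\tau-1|\big]\quad\text{if }\langle Z,W^1\rangle=0,\qquad\gamma(Z)=+\infty\quad\text{otherwise.}$$
This is a total variation penalty whose discount factor is a strict local martingale.

\begin{Proposition}
This $\gamma$ is a Bellman penalty, but no convex triple satisfies $\gamma(Z)=\E G^Z_T$ for all $Z\in\Zc$.
\end{Proposition}

\begin{proof}
Properties (R1) and (H1) hold with $\Lambda_t=t$, $\phi_t(z)=\tilde S_t|z-1|$, and $\ell$ the convex indicator of $\{\zeta^1=0\}$. If $\langle Z,W^1\rangle=0$, Tanaka's formula shows that the compensator of $\tilde S|Z-1|$ is $\int\tilde S\,d\mathcal L^Z$, where $\mathcal L^Z$ is the local time of $Z$ at $1$. So $\gamma(Z^\tau)=\E\int_0^\tau\tilde S\,d\mathcal L^Z$, which gives (H2) and (R2).

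Suppose now that $\gamma(Z)=\E G^Z_T$ for all $Z$ and some convex triple. Let $Y$ be a model driven by $W^2$, constant after $T/2$, with $Y_{T/2}\in\{\frac12,\frac32\}$. Put $Y'=2-Y$. For $n\ge2$, let $\sigma_n$ be the hitting time of $n$ by $\tilde S$. The event $B_n=\{\sigma_n<T\}$ has probability $1/n$. Let $M$ vanish up to $\sigma_n$ and then equal $k(W^2-W^2_{\sigma_n})$, stopped at $\pm\frac12$.

The models $Y+M$ and $Y'+M$ collect no local time at $1$ after $T/2$. So their penalties equal those of $Y$ and $Y'$, which are finite. Since $M=0$ outside $B_n$, we get $\E[1_{B_n}G^{Y+M}_T]=\E[1_{B_n}G^Y_T]$, and likewise for $Y'$. By convexity,
$$\gamma(\one+M)=\E\big[1_{B_n}G^{\one+M}_T\big]\le\tfrac12\,\E\big[1_{B_n}(G^Y_T+G^{Y'}_T)\big].$$
The right side does not depend on $k$ and tends to $0$ as $n\to\infty$.

On the other hand, on $B_n$ the time at which $|M|$ reaches $\frac12$ tends to $\sigma_n$ as $k\to\infty$. Fatou's lemma gives $\liminf_k\gamma(\one+M)\ge\frac n2P(B_n)=\frac12$ for every $n$, a contradiction.
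\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{cost}}

Put $a(\tau)=\gamma(Z^\tau)$. By (H2), $a$ is nondecreasing on $\Sc$. The models $Z^\sigma$ and $Z^\tau$ meet at $\sigma_{\{\sigma<\tau\}}$, so \eqref{exch} gives
\begin{equation}\label{modular}
a(\sigma\wedge\tau)+a(\sigma\vee\tau)=a(\sigma)+a(\tau).
\end{equation}

We need three continuity properties. First, if $\tau_n\uparrow\tau$, then $a(\tau_n)\to a(\tau)$ by lower semicontinuity. Second, let $\tau_n\downarrow\tau$. By \eqref{wait}, $Z^\tau\triangleright_{\tau_n}Z\to Z$. By \eqref{add} and (H2), the penalty of this model is at most $a(\tau)+a(T)-a(\tau_n)$. Lower semicontinuity again gives $a(\tau_n)\to a(\tau)$. Third, for $B\in\Fc_\tau$ the distance between $Z^{\tau_B}$ and $Z$ is at most $2\E[1_BZ_T]$. Hence
\begin{equation}\label{ui}
a(T)-a(\tau_B)\to0\quad\text{as }P(B)\to0,\quad\text{uniformly in }\tau .
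\end{equation}

By \eqref{modular} and \eqref{ui}, $B\mapsto a(T)-a(t_B)$ is a finite measure on $\Fc_t$, absolutely continuous with respect to $P$. Let $R_t$ be its density. Then $R$ is a nonnegative supermartingale with $R_T=0$ and continuous mean. Take its RCLL version.

By \eqref{modular}, $\E[1_BR_\tau]=a(T)-a(\tau_B)$ for finitely valued $\tau$ and $B\in\Fc_\tau$. By \eqref{ui}, these variables $R_\tau$ are uniformly integrable. Approximating stopping times from above, we find that $R$ is of class (D) and that $\E R_\tau=a(T)-a(\tau)$ for all $\tau\in\Sc$. The first continuity property shows that $R$ is regular. Its compensator $A^Z$ is therefore continuous, and $\E A^Z_\tau=a(\tau)$.

Two processes with this property differ by a continuous martingale of finite variation, so they coincide. The formula for $A^{Z^\tau}$ follows. Finally, apply \eqref{add} to $Y^\sigma$ and $Z^\sigma$, which meet at $\tau_{\{\tau<\sigma\}}$. This gives
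$$\gamma\big((Y\oplus_\tau Z)^\sigma\big)=\E\big[A^Y_{\sigma\wedge\tau}+A^Z_\sigma-A^Z_{\sigma\wedge\tau}\big],\qquad\sigma\in\Sc,$$
and uniqueness gives the formula for $A^{Y\oplus_\tau Z}$. \qed

\subsection{A lemma on second differences}

We use the notation of \eqref{green}.

\begin{Lemma}\label{measure}
Let $(v_j)_{j\ge0}$ be continuous functions on $[0,1]$ with $v_0=0$. Suppose that
$$I=\liminf_n\sum_{k=1}^{n-1}n\,g(k/n)\sup_j(-\Delta_{n,k}v_j)<\infty .$$
Then there is a smallest Radon measure $\mu\ge0$ on $(0,1)$ such that $v_j''+\mu\ge0$ for all $j$, and $\int g\,d\mu\le I$.
\end{Lemma}

\begin{proof}
Let $\mu^n$ give mass $n\sup_j(-\Delta_{n,k}v_j)\ge0$ to the point $k/n$. Along a subsequence realizing the lower limit, these measures are locally bounded on $(0,1)$. A further subsequence converges vaguely to a measure $\bar\mu$ with $\int g\,d\bar\mu\le I$.

The piecewise linear interpolant $v_{j,n}$ of $v_j$ satisfies $v_{j,n}''+\mu^n\ge0$ and converges uniformly to $v_j$. So $v_j''$ is a signed Radon measure with $-v_j''\le\bar\mu$. Take for $\mu$ the supremum of the measures $-v_j''$.
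\end{proof}

\subsection{Proof of Lemma \ref{switch}}

Fix $0<a<\varepsilon$. The relatively open sets $\{t:|N^j_t-Z_t|<a\}$ cover $[0,T]$. By compactness, there is $m_1$ such that those with $j\le m_1$ cover $[0,T]$ with probability at least $1-a$. By the definition of $\ell$, there is a predictable index process $i$, null on $[0,\rho]$, such that $\Lambda$-a.e.
$$|N^i-Z|<a,\qquad|\nu^i-\zeta|<a,\qquad c^i<\ell(\cdot,Z,\zeta)+a .$$

Let $m\ge m_1$. Dyadic predictable rectangles generate the predictable $\sigma$-field on $(0,T]\times\Omega$. So there are predictable step processes on the $n$-th dyadic grid, with values in $\{0,\dots,m\}$ and null on $[0,\rho]$, which converge to $i1_{\{i\le m\}}$ in $d\Lambda\,dP$-measure. If the index $j$ used on $(t_l,t_{l+1}]$ satisfies $|N^j_{t_l}-Z_{t_l}|\ge a$, replace it by the first $j\le m_1$ minimizing this distance. Call the resulting process $\iota^n$.

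With probability at least $1-a$, all the distances at the left endpoints are now less than $a$. By continuity of the paths, the measure of
$$\{i\le m,\ \iota^n\ne i\}\cup\{i>m,\ \iota^n>m_1\}$$
tends to $0$ as $n\to\infty$. Dominated convergence gives
$$\limsup_n\E\int_0^T\big(c^{\iota^n}-\ell(\cdot,Z,\zeta)\big)^+d\Lambda\le a\,\E\Lambda_T+\E\int_0^T1_{\{i>m\}}\sum_{j\le m_1}c^j\,d\Lambda .$$
Likewise, up to a term tending to $0$ in probability,
$$\int_0^T|\nu^{\iota^n}-\zeta|^2dt\le a^2T+\int_0^T1_{\{i>m\}}\sum_{j\le m_1}|\nu^j-\zeta|^2dt .$$
A continuous local martingale null at $0$ is uniformly small in probability when its bracket is small in probability. It remains to choose $a$ small, then $m$ large, then $n$ large. \qed

\end{document}
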